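\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem Formulation}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\adj}{adj}

\title{Near-Optimal Label Sharing among a Few Non-IID Clients: Noiseless Halfspaces with Local Adaptation in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Design houses that train lithography hotspot detectors together hope to split the labeling cost of a large global sub-model while each fits a small local one. For linear sub-models this is statistically possible under arbitrary non-IID data. However, the known algorithms assume a margin or well-behaved inputs, or else take time exponential in the size of the global sub-model.

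In this paper, we avoid both for noiseless labels and few clients. Let $N$ clients hold arbitrary distributions on $d$-dimensional vectors with $b$-bit entries. Let their labels come from real halfspaces whose normals lie in an unknown common subspace of dimension $s\le N$, where $sN^2\le d$. We reach expected error $\varepsilon$, averaged over the clients, with
$O\big(\frac{sd}{N\varepsilon}\log^2\frac{db}{\varepsilon}\log\frac1\varepsilon\big)$
examples per client, which is optimal up to the logarithms. The time per prediction is $(db/\varepsilon)^{O(s^3N^3)}$, or $(db/\varepsilon)^{O(sN)}$ if the true parameters also have $b$ bits. This is quasi-polynomial for polylogarithmic $N$, and the sample bound beats local learning once $N/s$ exceeds the logarithmic factors. The method extends to local parameters that enter the features polynomially. The predictor is improper and reads the pooled data, so we make no claim about privacy or communication.
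\end{abstract}

\section{Introduction}

In lithography hotspot detection (LHD), layout clips are plentiful, but every label costs a simulation. Design houses therefore have a reason to learn together, although their layouts and processes differ. Lin \emph{et al.}~\cite{lin} proposed to split each house's detector into a shared global sub-model and a private local sub-model. They also identified the regime of this application: there are few clients, the global part is large, the local parts are small, and the data are far from identically distributed. In their experiments, accuracy holds up as a fixed data set is divided among more clients. Their analysis bounds gradient norms and does not address this effect. The underlying question is: \emph{can a few clients divide the labeling cost of the global sub-model among themselves, whatever their data distributions, without time exponential in its size?}

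The statistical answer is known. Following Baxter~\cite{baxter}, Aliakbarpour \emph{et al.}~\cite{ali} showed that $N>s$ halfspaces in $\R^d$ over a shared rank-$s$ representation have VC dimension $\Theta(sd+sN)$. Thus about $sd/N+s$ examples per client suffice at constant error, against $d$ for local learning. Their learner minimizes the empirical error, and generic methods for doing so take time exponential in $sd$.

Faster methods need more structure. Reference~\cite{bbv} assumes isotropic log-concave inputs. The algorithms and sharp rates of~\cite{collins,ding,cai} are for regression or likelihood models with conditions on the design. Reference~\cite{bair} allows arbitrary distributions, but needs a margin and a representation that selects coordinates. For clients that share a few labeling functions, \cite{deng} proves that empirical error minimization is NP-hard and treats special cases such as identical marginals. We know of no earlier algorithm, subexponential in $d$, that approaches the bound of~\cite{ali} for arbitrary client distributions without a margin.

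The problem is not easy merely because the local parameters are few. Once they are fixed, fitting the global sub-model is a linear program. But they may be needed to exponential precision, which rules out a grid. Moreover, it is NP-hard to decide whether a linear system whose coefficients depend on \emph{one} parameter is feasible for some value of it. This follows from the hardness of minimizing a product of two variables over a polyhedron~\cite{matsui}.

We therefore do not search for one consistent value of the local parameters. We label the clips in rounds and allow a different value in each round. Our contributions are as follows.
\begin{itemize}
\item We consider noiseless classifiers that are linear in $D$ global parameters and polynomial in $p$ local parameters. With finite-precision parameters, we learn them from $\widetilde O((D+p)/\varepsilon)$ labels in time $\mathrm{poly}^{p}$. With arbitrary real parameters, we use $\widetilde O((D+p^2)/\varepsilon)$ labels and time $\mathrm{poly}^{p^3}$ (Theorem~\ref{thm:main}).
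\item For noiseless linear sub-models, we obtain the near-optimal bound in the abstract. For larger federations it becomes a tradeoff between time and samples (Theorem~\ref{thm:lin}).
\item We show that the logarithms of the weights that put a polynomially varying data set in regularized radial isotropic position are uniformly close to rational functions of low degree (Lemma~\ref{lem:rat}). Hence a short list of weight vectors serves all values of the local parameters.
\end{itemize}

These are asymptotic results with large constants. They do not cover noisy labels or a nonlinear global network, and the algorithm has access to the data of all clients. For linear sub-models and a \emph{constant} number of clients, the logarithms cancel the gain over local learning.

\section{Background}

\subsection{Global and Local Sub-Models}
Let $\theta\in\R^D$ be the global parameters, and let $t\in[-1,1]^p$ collect the local parameters of all clients. We represent clip $i$ by a known polynomial map $x_i:[-1,1]^p\to\R^D$. Its label is
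\begin{equation}\label{eq:model}
y_i=\sign\ip{\theta}{x_i(t)} .
\end{equation}
In the main example, client $k$ labels a feature vector $x\in\R^d$ by $\sign(w_k^\top Bx)$, where $B\in\R^{s\times d}$ is shared and $w_k\in\R^s$ is local. Then $\theta$ lists the entries of $B$, $t=(w_1,\dots,w_N)$, and the clip is the map $t\mapsto w_k\otimes x$. Model~\eqref{eq:model} also allows features that are polynomials in private process parameters, such as dose and defocus.

\subsection{Feature Normalization}
Rescaling the feature vectors and changing coordinates can bring a data set into radial isotropic position~\cite{barthe,forster}. In that position, every halfspace has a noticeable margin on some points. Labeling those points and repeating is a known way to learn halfspaces~\cite{dtk}; see~\cite{aps} for a recent use of the same position for functions of halfspaces. The balance between the margin and the number of points labeled, which keeps the total cost nearly linear in the dimension, comes from~\cite{hklm}. We also adapt the idea of~\cite{clmmps} that reweighting a few rows makes uniform sampling accurate. The last step of our proof is a transductive Occam argument, as in~\cite{bl}. The new difficulty is that the data matrix depends on the unknown $t$.

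\subsection{Standard Tools}
\begin{fact}[\cite{bpr,renegar,br}]\label{f:sign}
Take $J\ge2$ real polynomials of degree at most $e\ge2$ in $q$ variables.
\begin{enumerate}
\item[(a)] They realize at most $(Je)^{O(q)}$ sign vectors.
\item[(b)] Suppose the coefficients are integers of at most $a$ bits. In time $(Je)^{O(q)}a^{O(1)}$ one can list the sign vectors realized on $[-1,1]^q$, each with a rational point of the cube within $2^{-a}$ of a point realizing it.
\item[(c)] For such coefficients, every sign vector realized on $\R^q$ is realized at a point of norm at most $2^{(a+\log J)e^{O(q)}}$.
\end{enumerate}
\end{fact}

\begin{fact}[Matrix Chernoff bound~\cite{tropp}]\label{f:chernoff}
Let $C_i$ be positive semidefinite $D\times D$ matrices with sum $S\succ0$ and $\tr(C_iS^{-1})\le a$. Assign the indices independently and uniformly to $K$ parts. With probability at least $1-2DK\exp(-1/(8Ka))$, every part $P$ satisfies
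$\frac12S\preceq K\sum_{i\in P}C_i\preceq2S$.
\end{fact}

\section{Proposed Framework}

\subsection{Overview}
We first work with a fixed collection of clips, so that no distribution is involved.

\begin{problem}[Collaborative Labeling]
The clients jointly hold arbitrary clips $x_1,\dots,x_M$, labeled by~\eqref{eq:model} with unknown parameters. Each label is revealed independently with probability $\rho$. Label all clips with at most $\varepsilon M$ errors, with probability at least $1-\delta$.
\end{problem}

Table~\ref{tab:sym} lists the symbols. We append zero coordinates, if needed, so that $D\ge h$. The label budget of Theorem~\ref{thm:main} implies $D\le M$ and $K\ge1$, and we assume both throughout. Vector norms are Euclidean and matrix norms are spectral, unless marked otherwise.

\begin{table}[t]
\centering
\caption{Notation.}\label{tab:sym}
\begin{tabular}{c|l}
\toprule
Symbol & Meaning\\ \midrule
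$D,\ p$ & Numbers of global and local parameters\\
$\Delta,\ b$ & Degree and coefficient length of the clips\\
$\kappa$ & Precision level (Assumption~\ref{a:real})\\
$\Gamma$ & A power of two, at least $10^3M^2b\Delta/\delta$\\
$L,\ \beta,\ h$ & $\ln\Gamma,\quad \Gamma^\kappa,\quad \kappa p$\\
$\eta,\ \xi$ & $\Gamma^{-10},\quad 2^{-\beta}\Gamma^{-11}$\\
$R,\ m$ & Clips not yet processed, and their number\\
$\alpha,\ K$ & $25D/m,\quad \lfloor 1/(10^4\alpha L)\rfloor$\\
\bottomrule
\end{tabular}
\end{table}

Each round removes some clips from $R$ by three operations.
\begin{itemize}
\item \textbf{Weight Selection} lists clip weights, one of which balances the data at the true local parameters.
\item \textbf{Local Adaptation} turns them into candidates, one of which gives many clips a noticeable margin.
\item \textbf{Global Aggregation} fits the revealed labels by linear programming and compresses the fit into a short rule.
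\end{itemize}
Only the third operation reads labels. Each round also draws two independent random partitions of $R$ into $K$ parts, as in Fact~\ref{f:chernoff}.

\subsection{Weight Selection}
For positive weights $\Lambda=(\Lambda_i)_{i\in R}$ and $P\subseteq R$, put
\begin{align*}
A_i(t)&=x_i(t)x_i(t)^\top+\xi^2I,\\
S_P(\Lambda,t)&=\textstyle\sum_{i\in P}\Lambda_iA_i(t),\qquad S=S_R,\\
\tau_i(\Lambda,t)&=\Lambda_i\tr\big(A_i(t)S(\Lambda,t)^{-1}\big).
\end{align*}
The \emph{leverage scores} $\tau_i$ sum to $D$. We compute a list $\Omega$ such that, for every $t$, some $\Lambda\in\Omega$ has all its scores at most $\alpha$. The list is built from the minimizers
\begin{equation}\label{eq:lam}
\lambda(t)=\arg\min_{\lambda\in\R^R}\ \ln\det S(e^\lambda,t)-\ip c\lambda+\tfrac\mu2\|\lambda\|^2,
\end{equation}
where $e^\lambda$ is taken entrywise, $c=(D/m)\mathbf 1$ and $\mu=D/(2m\beta)$.

\subsection{Local Adaptation}
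Balanced weights may give a noticeable margin to only about $m/D$ clips. There would then be about $D$ rounds, each with $p$ fresh local parameters. The total of $Dp$ parameters would leave no gain over local learning. We avoid this by lowering the weights of the dominant clips until many clips have a comparable margin. It is enough to guess the changed weights within one random part.

\begin{definition}[Candidate]\label{d:cand}
Take $\Lambda^0\in\Omega$ and a nonempty part $P$ of the first partition. Obtain $\Lambda'$ by replacing at most $h$ of the weights $\Lambda_i^0$, $i\in P$, by other positive numbers. Put
\begin{equation}\label{eq:cand}
\widetilde S(t)=KS_P(\Lambda',t),\qquad
\Lambda_i(t)=\frac{8\alpha}{\tr(A_i(t)\widetilde S(t)^{-1})}
\end{equation}
for $i\in R$. A \emph{candidate} is a pair $(\Lambda(t),t)$ with $t\in[-1,1]^p$.
\end{definition}

For a candidate $(\Lambda,t)$, let $V$ have rows $v_i=\sqrt{\Lambda_i}\,x_i(t)$, and let $\nu=\xi^2\sum_i\Lambda_i$. Then $S=V^\top V+\nu I$.

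\begin{definition}[Good Candidate]\label{d:good}
A candidate is \emph{good} if all $\tau_i\le32\alpha$ and there are $\theta'\in\R^D$ and $\zeta\in\R^R$ such that $y_i\zeta_i>0$ for all $i\in R$, at least $hK/8$ entries satisfy $|\zeta_i|\ge(2m)^{-1/2}$, and
$\|\zeta-V\theta'\|^2+\nu\|\theta'\|^2\le\eta^2$.
\end{definition}

\subsection{Global Aggregation}
\begin{definition}[Admissible Rule]\label{d:rule}
Take a candidate $(\Lambda,t)$ and a nonempty part $P'$ of the second partition. The \emph{atoms} are the vectors $S^{-1}x_i(t)$ and $S_{P'}^{-1}x_i(t)$, $i\in R$. A \emph{rule} is given by a linear combination $\hat\theta$ of $\ell$ atoms and a number $\gamma>0$. It assigns the label $\sign\ip{\hat\theta}{v_i}$ to each $i\in R$ with $|\ip{\hat\theta}{v_i}|\ge\gamma/2$. It is \emph{admissible} if it labels at least $\frac K8\max(h,\ell)$ clips.
\end{definition}

Algorithm~\ref{alg} combines the three operations. It need not recognize a good candidate, since any admissible rule that agrees with the revealed labels will do.

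\begin{algorithm}[t]
\caption{Collaborative labeling}\label{alg}
\begin{algorithmic}[1]
\State $R\gets\{1,\dots,M\}$
\While{$|R|>\varepsilon M/2$}
\State Draw two fresh random partitions of $R$
\State Compute $\Omega$ (Lemma~\ref{lem:list})
\State Compute a list of candidates (Lemma~\ref{lem:cand})
\State Try to build a rule from each (Lemma~\ref{lem:rule})
\State Choose an admissible rule that contradicts no revealed label; leave the loop if none was found
\State Apply it, and remove the clips it labels from $R$
\EndWhile
\State Label the remaining clips $+1$
\end{algorithmic}
\end{algorithm}

\section{Sample and Time Analysis}

We use two assumptions. All proofs are in the Appendix.

\begin{assumption}\label{a:input}
Each $x_i$ has degree at most $\Delta$, and its coefficients are integer multiples of $2^{-b}$ of magnitude at most $2^b$. Also, $\|x_i(t)\|\le1$ on $[-1,1]^p$, and $p,b,\Delta\ge1$.
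\end{assumption}

\begin{assumption}\label{a:real}
For a given integer $\kappa\ge1$, there are a unit vector $\theta^*$ and $t^*\in[-1,1]^p$ with $y_i\ip{\theta^*}{x_i(t^*)}\ge2^{-\Gamma^\kappa}$ for all $i$.
\end{assumption}

The choice $\kappa=1$ already permits an exponentially small margin. With a larger $\kappa$, Assumption~\ref{a:real} says only that the labels are noiseless.

\begin{lemma}[Real parameters]\label{lem:real}
Suppose Assumption~\ref{a:input} holds and $D,p\le M$. If some $\theta\in\R^D$ and $t\in[-1,1]^p$ satisfy $y_i\ip\theta{x_i(t)}>0$ for all $i$, then Assumption~\ref{a:real} holds with $\kappa=O(p)$.
\end{lemma}

The next five lemmas concern one round, under both assumptions.

\begin{lemma}[Balancing weights are nearly rational]\label{lem:rat}
For all $t\in[-1,1]^p$, we have $\|\lambda(t)\|_\infty\le2\beta$ and $\tau_i(e^{\lambda(t)},t)\le2D/m$. There is a vector $\varphi$ of real rational functions of degree $\beta^{O(1)}$, with denominators positive on the cube, such that $\|\lambda(t)-\varphi(t)\|_\infty\le0.01$ on the cube.
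\end{lemma}

\begin{lemma}[Weight selection]\label{lem:list}
In deterministic time $\beta^{O(p)}$ one can compute a list $\Omega$ of $\beta^{O(p)}$ weight vectors, whose entries are powers of two in the range $2^{\pm O(\beta)}$. For every $t\in[-1,1]^p$, some $\Lambda\in\Omega$ has $\max_i\tau_i(\Lambda,t)\le\alpha$.
\end{lemma}

\begin{lemma}[Local adaptation]\label{lem:cand}
In time $\beta^{O(h)}$, without reading labels, one can compute a list of rational candidates that contains a good one with probability at least $1-\Gamma^{-2}$.
\end{lemma}

\begin{lemma}[Global aggregation]\label{lem:rule}
A randomized procedure runs in time $\beta^{O(p)}$ on any listed candidate. On a good one, with probability at least $1-\Gamma^{-2}$, it returns an admissible rule that contradicts no revealed label.
\end{lemma}

\begin{lemma}[Number of rules]\label{lem:count}
Fix $R$ and the two partitions. The admissible rules that label exactly $u$ clips produce at most $\Gamma^{O(u/K)}$ distinct partial labelings.
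\end{lemma}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Suppose Assumptions~\ref{a:input} and~\ref{a:real} hold, $\varepsilon,\delta\in(0,\frac12)$, and the expected number of revealed labels satisfies
\begin{equation}\label{eq:budget}
\rho M\ \ge\ C\,\frac{(D+\kappa p)\,L^2\ln(1/\varepsilon)}{\varepsilon}.
\end{equation}
Then Algorithm~\ref{alg} runs in time $\Gamma^{O(\kappa^2p)}$. With probability at least $1-\delta$, it makes at most $\varepsilon M$ errors.
\end{theorem}

\begin{remark}
For fixed $p$ the time is polynomial, and the degree $\Delta$ enters~\eqref{eq:budget} only through $L$. Treating each monomial in $t$ as a separate feature would give $D\binom{\Delta+p}{p}$ unknowns instead. We do not expect time polynomial in $p$ in this generality. Already for $D=1$, the problem includes predicting further outputs of Goldreich's function~\cite{gold} on a $p$-bit input.
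\end{remark}

We now return to linear sub-models and random samples, with the convention $\sign0=+1$. The parameter $g$ is the size of the groups in which clients collaborate.

\begin{theorem}\label{thm:lin}
Let client $k\le N$ have $n$ independent examples from an arbitrary distribution on $\{-2^b,\dots,2^b\}^d$, labeled by $\sign(w_k^\top Bx)$. Here $B\in\R^{s\times d}$ and $w_k\in\R^s$ are unknown, and $s\le d$. Let $\varepsilon\in(0,\frac12)$, let $1\le g\le\min(N,d)$, and suppose
\[
n\ \ge\ C'\,\frac{sd}{g\varepsilon}\,\ln^2\frac{db}{\varepsilon}\,\ln\frac1\varepsilon
\]
for a suitable absolute constant $C'$. In each case below, a randomized predictor has expected error at most $\varepsilon$ on a fresh example, averaged over the clients.
\begin{enumerate}
\item[(a)] If $sg^2\le d$, the parameters may be arbitrary reals, and a prediction takes time $(db/\varepsilon)^{O(s^3g^3)}$.
\item[(b)] If $B$ and the $w_k$ have integer entries of magnitude at most $2^b$, a prediction takes time $(db/\varepsilon)^{O(sg)}$.
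\end{enumerate}
\end{theorem}

\begin{remark}
For $g=N\ge s$ the sample bound is optimal up to the logarithms. Divide the clients into $s$ nearly equal classes, and let the heads $w_k$ in class $a$ be the $a$th unit vector. Support the inputs on the $d$ unit vectors, and let $B$ be a random sign matrix. Each class then faces an independent problem of VC dimension $d$ with $O(nN/s)$ examples. The standard lower bound~\cite{ehkv} gives $n=\Omega(sd/(N\varepsilon))$ for small $\varepsilon$.
\end{remark}

In LHD one can choose which clips to simulate. The halving scheme of~\cite{bhpq} then turns the average guarantee into one for each house.

\begin{corollary}\label{cor:each}
Suppose Assumptions~\ref{a:input} and~\ref{a:real} hold, each of $N$ clients owns $M/N$ clips, and labels may be requested adaptively. In time $\Gamma^{O(\kappa^2p)}$, using
$O\big((D+\kappa p+N)L^2\ln(2N)\ln(1/\varepsilon)/\varepsilon\big)$
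labels in expectation, one can ensure with probability $1-\delta$ that every client has error fraction at most $\varepsilon$.
\end{corollary}

\section{Comparison of Results}

We report no experiments. Table~\ref{tab:cmp} compares guarantees for noiseless linear sub-models under arbitrary distributions. For fixed $s$ and $\varepsilon$, $b=\mathrm{poly}(d)$ and enough clients, Theorem~\ref{thm:lin}(a) saves any polylogarithmic factor over local learning in quasi-polynomial time. For $b$-bit parameters, Theorem~\ref{thm:lin}(b) needs $\widetilde O(d/g)$ examples per client and time $d^{O(g)}$. As $g$ grows from $1$ to $d$, this interpolates between local linear programming and exhaustive search.

\begin{table}[t]
\centering
\caption{Bounds at constant error, for $s\le N$ and $sN^2\le d$.}\label{tab:cmp}
\begin{tabular}{l|c|c}
\toprule
Method & Examples per client & Time\\ \midrule
Local learning & $\Theta(d)$ & $\mathrm{poly}(db)$\\
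Exhaustive search~\cite{ali} & $O(sd/N)$ & $(db)^{O(sd)}$\\
Trying all heads$^\dagger$ & $O(sd/N)$ & $2^{O(bsN)}\mathrm{poly}(d)$\\
Theorem~\ref{thm:lin}(a) & $O(sd\log^2(db)/N)$ & $(db)^{O(s^3N^3)}$\\
Theorem~\ref{thm:lin}(b)$^\dagger$ & $O(sd\log^2(db)/N)$ & $(db)^{O(sN)}$\\
\bottomrule
\multicolumn{3}{l}{$^\dagger$Requires $b$-bit true parameters.}
\end{tabular}
\end{table}

\section{Conclusion}

With noiseless linear sub-models, polylogarithmically many clients can share the labeling cost of the global sub-model almost optimally in quasi-polynomial time. No margin and no relation between their input distributions is needed. Three questions remain open: whether the factor $\log^2d$ can be removed, whether the time can be made polynomial in $N$ at fixed rank, and whether the same guarantee is possible with only short messages between clients.

\appendix

\subsection{Proof of Lemma~\ref{lem:real}}
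Let $X(t)$ have rows $y_ix_i(t)$. At the given $t$, the system $X(t)\theta\ge\mathbf 1$ is feasible, so it has a basic solution. That is, for some invertible square submatrix $X'(t)$, the vector $X'(t)^{-1}\mathbf 1$, padded with zeros, is a solution.

Let $\theta(t,a)$ be $a\adj(X'(t))\mathbf 1$, padded in the same way. Then the system
\[
t\in[-1,1]^p,\quad a\det X'(t)=1,\quad X(t)\theta(t,a)\ge\mathbf 1
\]
in $p+1$ variables is feasible. Its degrees and coefficient lengths are $\Gamma^{O(1)}$. By Fact~\ref{f:sign}(c), it has a solution with $|a|\le2^{\Gamma^{O(p)}}$, and hence with $\|\theta(t,a)\|\le2^{\Gamma^{O(p)}}$. Normalizing this vector proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:rat}}
Let $Y(\Lambda,t)$ be the $m(D+1)\times D$ matrix whose $i$th block stacks $\sqrt{\Lambda_i}\,x_i(t)^\top$ on $\sqrt{\Lambda_i}\,\xi I$. Then $S=Y^\top Y$, and the Cauchy--Binet formula gives
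\begin{equation}\label{eq:cb}
\det S(e^\lambda,t)=\sum_\sigma a_\sigma(t)e^{\ip\sigma\lambda}.
\end{equation}
Here $\sigma$ ranges over nonnegative integer vectors with sum $D$. Each $a_\sigma$ is a nonnegative polynomial of degree at most $2D\Delta$.

Regard $\sigma$ as random, with probabilities proportional to the terms of~\eqref{eq:cb}. The gradient of $\ln\det S$ in $\lambda$ is $\E\sigma$, and direct differentiation shows that it is also $\tau$. The Hessian is the covariance of $\sigma$, which lies between $0$ and $D^2I$. So the objective in~\eqref{eq:lam} is $\mu$-strongly convex, $\lambda(t)$ is continuous, and at the minimizer
\begin{equation}\label{eq:foc}
\tau=c-\mu\lambda .
\end{equation}

Summing~\eqref{eq:foc} gives $\sum_i\lambda_i=0$. Let $\lambda_i$ and $\lambda_j$ be the largest and smallest entries, so that $\tau_i\le\tau_j$. Every $A_l$ lies between $\xi^2I$ and $2I$. Hence $\xi^2e^{\lambda_i}\le2e^{\lambda_j}$, and $\|\lambda\|_\infty\le\ln(2/\xi^2)\le2\beta$. Now~\eqref{eq:foc} shows that all scores are at most $2D/m$.

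Let $q=(200m\beta)^2$. Write the $q$th power of~\eqref{eq:cb} as $\sum_\omega a^{(q)}_\omega(t)e^{q\ip\omega\lambda}$, where $\omega$ ranges over averages of $q$ vectors $\sigma$. Define
\[
r(t)=\frac{\sum_\omega\omega\,a^{(q)}_\omega(t)\,e^{-q\|\omega-c\|^2/(2\mu)}}
{\sum_\omega a^{(q)}_\omega(t)\,e^{-q\|\omega-c\|^2/(2\mu)}} .
\]
This is a rational function of $t$ of degree at most $2qD\Delta$, with positive denominator.

Fix $t$ and put $\lambda=\lambda(t)$. Let $\bar\sigma$ be the average of $q$ independent copies of $\sigma$. Then $a^{(q)}_\omega(t)$ is proportional to $\Pr(\bar\sigma=\omega)e^{-q\ip\omega\lambda}$. By~\eqref{eq:foc},
\[
\ip\omega\lambda+\frac{\|\omega-c\|^2}{2\mu}-\frac{\|\omega-\tau\|^2}{2\mu}
\]
does not depend on $\omega$. Therefore
\[
r(t)=\frac{\E[\bar\sigma f]}{\E f},\qquad f=e^{-q\|\bar\sigma-\tau\|^2/(2\mu)} .
\]
Since $f$ is a decreasing function of $\|\bar\sigma-\tau\|$, these two variables have nonpositive covariance. It follows that
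\[
\|r(t)-\tau\|\le\frac{\E[\|\bar\sigma-\tau\|f]}{\E f}\le\E\|\bar\sigma-\tau\|\le\frac D{\sqrt q}.
\]
Set $\varphi=(c-r)/\mu$. By~\eqref{eq:foc}, $\|\varphi(t)-\lambda(t)\|\le D/(\mu\sqrt q)=0.01$. \qed

\subsection{A Net for Given Weights}
Let $G(\Lambda,t)=YS^{-1}Y^\top$ be the orthogonal projection onto the column space of $Y$. The trace of its $i$th diagonal block is $\tau_i$, and $VS^{-1}V^\top$ is one of its principal submatrices.

\begin{lemma}\label{lem:net}
Let each $\Lambda_i(t)$ be a ratio of polynomials of degree $\Gamma^{O(1)}$ whose coefficients have $\beta^{O(1)}$ bits over a common denominator. Suppose these polynomials are at least $2^{-\beta^{O(1)}}$ on the cube. In time $\beta^{O(p)}$ one can compute a set of rational points of the cube that contains, for each $t$ in the cube, a point $t'$ with
\[
\|G(\Lambda(t),t)-G(\Lambda(t'),t')\|\le\beta^{-22}.
\]
\end{lemma}

\begin{proof}
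Each entry of $G$ lies in $[-1,1]$ and has the form $\sqrt{\Lambda_i\Lambda_j}\,f$, where $f$ is rational in $t$ of degree $\Gamma^{O(1)}$. Compare $f$ with $0$, and compare $\Lambda_i\Lambda_jf^2$ with the squares of the multiples of $\beta^{-24}$ in $[0,1]$. Clearing positive denominators gives $\beta^{O(1)}$ polynomials, which can be computed by interpolation. Two points with the same sign vector have matrices $G$ within $m(D+1)\beta^{-24}\le\beta^{-22}/2$.

On the cube, $Y$ is $2^{\beta^{O(1)}}$-Lipschitz and its least singular value is at least $2^{-\beta^{O(1)}}$. So $G$ is $2^{\beta^{O(1)}}$-Lipschitz. Apply Fact~\ref{f:sign}(b) with $a=\beta^{O(1)}$ large enough.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:list}}
For rational $t$, gradient descent on~\eqref{eq:lam} computes a vector $\hat\lambda(t)$ within $0.01$ of $\lambda(t)$. It needs $\beta^{O(1)}$ steps and bits of precision. Let $\Lambda^t$ consist of powers of two, each within a factor $2$ of $e^{\lambda_i(t)}$.

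We maintain a set of stored points, starting with $0$. For each stored point $t_0$, compute the net of Lemma~\ref{lem:net} for the constant weights $\Lambda^{t_0}$. Go through its points $t'$, and store $t'$ if $\|\hat\lambda(t')-\hat\lambda(t'')\|_\infty>0.2$ for all points $t''$ stored so far. When all stored points have been processed, output their vectors $\Lambda^{t_0}$.

\emph{Size.} Compare each coordinate of $\varphi$ with the multiples of $0.1$ in $[-2\beta-1,2\beta+1]$. Two points with the same outcomes have values of $\lambda$ within $0.12$ in the maximum norm. Distinct stored points have values more than $0.18$ apart. By Fact~\ref{f:sign}(a), at most $\beta^{O(p)}$ points are stored, and the time bound follows. The algorithm never evaluates $\varphi$.

\emph{Coverage.} Let $\psi(t)$ be the minimum of $\|\lambda(t)-\lambda(t_0)\|_\infty$ over the stored points $t_0$. Suppose $\psi(t)\le1$, with the minimum attained at $t_0$. Let $t'$ be the net point for $t$ and the weights $\Lambda^{t_0}$.

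Changing the weights from $\Lambda^{t_0}$ to $e^{\lambda(t)}$ multiplies $Y$ by a diagonal matrix of condition number at most $2e<6$. For two subspaces of equal dimension, the distance between their projections is the largest distance from a unit vector of one to the other. An invertible linear map increases this distance by at most its condition number. Thus
\[
\|G(e^{\lambda(t)},t)-G(e^{\lambda(t)},t')\|\le6\beta^{-22}.
\]
So the objective~\eqref{eq:lam} for $t'$ has a gradient of norm at most $6\sqrt m(D+1)\beta^{-22}$ at $\lambda(t)$. Strong convexity gives $\|\lambda(t')-\lambda(t)\|\le0.2$. Since $t'$ was examined, $\psi(t')\le0.22$, and hence $\psi(t)\le1/2$.

The continuous function $\psi$ therefore takes no value in $(1/2,1]$. It vanishes at $0$ and the cube is connected, so $\psi\le1/2$ everywhere. For each $t$, some listed vector is thus entrywise within a factor $2\sqrt e$ of $e^{\lambda(t)}$. Its scores are at most $4e\cdot2D/m\le\alpha$. \qed

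\subsection{Proof of Lemma~\ref{lem:cand}}
Enumerate all choices in Definition~\ref{d:cand} whose replaced weights are powers of two in the range $2^{\pm O(\beta)}$. There are $\beta^{O(h)}$ of them. For each, apply Lemma~\ref{lem:net} to the functions~\eqref{eq:cand}, and output $(\Lambda(t'),t')$ for every net point $t'$. We show that one of these candidates is good. Until Step 4, everything is evaluated at $t^*$.

\emph{Step 1: lowering a few weights.} Take $\Lambda^0\in\Omega$ whose scores $\tau_i^0$ are at most $\alpha$. Put
\[
z_i=\ip{\theta^*}{x_i},\quad W=hK\alpha,\quad
\pi_i=\frac{\Lambda_iz_i^2}{\sum_j\Lambda_jz_j^2}.
\]
Start from $\Lambda=\Lambda^0$. While some $i$ has $\tau_i+W\pi_i>4\alpha$, halve $\Lambda_i$. This process is used only in the analysis. Let $T$ be the set of indices halved so far.

Halving $\Lambda_i$ reduces $\tau_i$ and $\pi_i$ by a factor of at most $2$, and it reduces no other $\tau_j$ or $\pi_j$. So at all times $\tau_i+W\pi_i\ge2\alpha$ for $i\in T$, and $\tau_i\ge\tau_i^0$ for $i\notin T$. Summing over $i$,
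\[
D+W\ \ge\ 2\alpha|T|+\sum_{i\notin T}\tau_i^0\ \ge\ D+\alpha|T|.
\]
Hence $|T|\le hK$, and $hK<m$ because $h\le D$.

For $j\notin T$ we have $\tau_i+W\pi_i\le(2D+W)\Lambda_i/(\xi^2\Lambda_j^0)$. The weights in $T$ therefore stay above $2^{-O(\beta)}$, and the process stops. The final weights $\Lambda^*$ have scores at most $4\alpha$ and shares $\pi_i\le4/(hK)$. The shares below $1/(2m)$ sum to at most $1/2$. So at least $hK/8$ indices have $\pi_i\ge1/(2m)$.

\emph{Step 2: recovering weights from one part.} Let $S^*=S(\Lambda^*,t^*)$. The weights $\Lambda^*$ do not depend on the first partition. By Fact~\ref{f:chernoff}, with probability at least $1-\Gamma^{-2}$ every part satisfies
\[
\tfrac12S^*\preceq KS_P(\Lambda^*,t^*)\preceq2S^* .
\]
Some part has $|P\cap T|\le h$. For this part, one enumerated choice has $\widetilde S=KS_P(\Lambda^*,t^*)$. Let $\Lambda$ now denote its weights~\eqref{eq:cand}.

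The lower bound on $\widetilde S$ gives $\Lambda_i^*\tr(A_i\widetilde S^{-1})\le8\alpha$. So $\Lambda_i\ge\Lambda_i^*$ and $S(\Lambda,t^*)\succeq S^*$. The upper bound then gives
\begin{equation}\label{eq:lev}
\tau_i(\Lambda,t^*)\le\Lambda_i\tr\big(A_i(S^*)^{-1}\big)\le16\alpha .
\end{equation}

\emph{Step 3: the vector $\zeta$.} Let $Z=\sum_i\Lambda_i^*z_i^2$ and $\zeta_i=z_i\sqrt{\Lambda_i/Z}$. Then $y_i\zeta_i>0$ and $\zeta_i^2\ge\pi_i$, so $\zeta$ has the required number of large entries.

Assumption~\ref{a:real} gives $\xi^2\le\Gamma^{-22}z_i^2$. In particular, $\theta^{*\top}S^*\theta^*\le2Z$. By Cauchy--Schwarz and~\eqref{eq:lev}, $\zeta_i^2\le32\alpha\le1$. The vector $\theta^\circ=\theta^*/\sqrt Z$ satisfies
\[
V\theta^\circ=\zeta,\qquad \nu\|\theta^\circ\|^2\le\Gamma^{-22}\|\zeta\|^2\le m\Gamma^{-22}.
\]

\emph{Step 4: moving to the net.} For every candidate,
\[
\min_\theta\ \|\zeta-V\theta\|^2+\nu\|\theta\|^2=\zeta^\top(I-VS^{-1}V^\top)\zeta .
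\]
At $t^*$ this is at most $m\Gamma^{-22}$. At the net point $t'$ for $t^*$, it is therefore at most $2m\Gamma^{-22}\le\eta^2$. The scores at $t'$ are at most $16\alpha+(D+1)\beta^{-22}\le32\alpha$. So $(\Lambda(t'),t')$ is good. \qed

\subsection{Proof of Lemma~\ref{lem:rule}}
We describe the procedure on a good candidate. On other candidates it is abandoned as soon as a step cannot be carried out within the bounds below. The second partition is independent of the candidate. By Fact~\ref{f:chernoff}, except with probability $\Gamma^{-3}$, all its parts satisfy $S\preceq2KS_{P'}$.

\emph{Step 1: a fit with many large values.} Let $\mathcal P(a)$ be the set of $\theta$ with $\sqrt\nu\,\|\theta\|_\infty\le a$ and $y_i\ip\theta{v_i}\ge-a$ for all revealed $i\in R$. Rounding the square roots gives a rational polytope $\mathcal P$ with $\mathcal P(\eta)\subseteq\mathcal P\subseteq\mathcal P(2\eta)$. It contains $0$ and the vector $\theta'$ of Definition~\ref{d:good}.

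For each $i$ and each sign, let $\theta^{i,\pm}$ maximize $\pm\ip\theta{x_i(t)}$ over $\mathcal P$. Draw independent coefficients $r_{i,\pm}$ uniformly from $\{1,\dots,\Gamma^3\}/\Gamma^3$, and put
\[
\theta=\frac1{2m}\sum_{i,\pm}r_{i,\pm}\theta^{i,\pm}\in\mathcal P,\qquad f_i=\ip\theta{v_i}.
\]

Suppose $|\zeta_i|\ge(2m)^{-1/2}$. Then $|\ip{\theta'}{v_i}|\ge1/\Gamma$, so $|\ip{\theta^{i,\pm}}{v_i}|\ge1/\Gamma$ for one of the signs. As the corresponding coefficient varies, the values of $f_i$ are at least $2\Gamma^{-5}$ apart. Hence $\Pr(|f_i|<\Gamma^{-5})\le\Gamma^{-3}$. Except with probability $m\Gamma^{-3}$, at least $Q=\lceil hK/8\rceil$ indices thus have $|f_i|\ge\Gamma^{-5}$.

\emph{Step 2: choosing a level.} Sort the magnitudes as $f_{(1)}\ge f_{(2)}\ge\cdots$. Choose $j$ to maximize $jf_{(j)}$ among $j\ge Q$. Let $\gamma=f_{(j)}$, and let $H$ index the $j$ largest magnitudes. Then $\gamma\ge\Gamma^{-6}$, and
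\[
\sum_{i\notin H}f_i^2\le\sum_{l>j}(j\gamma/l)^2\le j\gamma^2 .
\]
By Markov's inequality, some part $P'$ satisfies both
\[
|P'\cap H|\le3j/K,\qquad \sum_{i\in P'\setminus H}f_i^2\le3j\gamma^2/K .
\]

\emph{Step 3: compressing the fit.} Write $\|a\|_S^2=a^\top Sa$. The vector $\theta_0=S_{P'}^{-1}\sum_{i\in P'\cap H}f_iv_i$ is a combination of at most $3j/K$ atoms.

Let $\nu'=\xi^2\sum_{i\in P'}\Lambda_i$, and let $U$ stack the rows $v_i$, $i\in P'$, on $\sqrt{\nu'}I$. Then $S_{P'}=U^\top U$ and $\theta-\theta_0=S_{P'}^{-1}U^\top a$, where $a$ is $U\theta$ with the entries in $P'\cap H$ set to zero. So $U(\theta-\theta_0)$ is an orthogonal projection of $a$, and $\|\theta-\theta_0\|_{S_{P'}}\le\|a\|$. Since $\nu\|\theta\|^2\le4D\eta^2$,
\[
\|\theta-\theta_0\|_S^2\le2K\big(3j\gamma^2/K+4D\eta^2\big)\le7j\gamma^2 .
\]

Start with the atoms used in $\theta_0$. Let $\hat\theta$ always be the $S$-orthogonal projection of $\theta$ onto the span of the current atoms. While some $i$ has $|\ip{\theta-\hat\theta}{v_i}|>\gamma/4$, add the atom $S^{-1}x_i(t)$. Because $v_i^\top S^{-1}v_i\le32\alpha$, each addition lowers $\|\theta-\hat\theta\|_S^2$ by at least $\gamma^2/(512\alpha)$. There are thus at most $3584\alpha j\le j/K$ additions, and $\ell\le4j/K$.

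\emph{Step 4: the rule.} The rule $(\hat\theta,\gamma)$ labels every clip of $H$. Since $j\ge\frac K8\max(h,\ell)$, it is admissible. If it labels clip $i$, then $f_i$ has the assigned sign and $|f_i|\ge\gamma/4>2\eta$. As $\theta\in\mathcal P(2\eta)$, this sign equals $y_i$ whenever $y_i$ is revealed.

The vectors $\theta,\hat\theta$ and the numbers $f_i^2,\gamma^2$ are rational, so all comparisons are exact. The total failure probability is at most $(m+1)\Gamma^{-3}\le\Gamma^{-2}$. \qed

\subsection{Proof of Lemma~\ref{lem:count}}
Admissibility gives $h,\ell\le8u/K$. First fix the discrete data of the rule: $\Lambda^0$, the two parts, the indices of the replaced weights, and the indices and types of the atoms. Since $|\Omega|\le\beta^{O(p)}=\Gamma^{O(h)}$, there are $\Gamma^{O(u/K)}$ choices.

The remaining data are at most $p+h+\ell+1=O(u/K)$ real numbers: $t$, the replaced weights, the coefficients of the atoms, and $\gamma$. The partial labeling is determined by the signs of the $2m$ quantities
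\[
\ip{\hat\theta}{x_i(t)},\qquad \Lambda_i(t)\ip{\hat\theta}{x_i(t)}^2-\gamma^2/4 .
\]
By~\eqref{eq:cand} and Cramer's rule, these are rational functions of those numbers, with positive denominators. Their degrees are $\mathrm{poly}(m,D,\Delta)=\Gamma^{O(1)}$, whatever $\kappa$ is. Fact~\ref{f:sign}(a) gives $\Gamma^{O(u/K)}$ sign vectors. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
For large $C$, condition~\eqref{eq:budget} implies that the padded dimension is at most $M$, and that $K\ge1$ whenever $m>\varepsilon M/2$. There are at most $M$ rounds, each taking time $\beta^{O(h)}=\Gamma^{O(\kappa^2p)}$.

Assumption~\ref{a:real} holds for every set $R$, even after a rule has mislabeled some hidden clips. Each round uses fresh randomness. By Lemmas~\ref{lem:cand} and~\ref{lem:rule}, the probability that some round finds no rule is at most $2M\Gamma^{-2}\le\delta/2$.

Now fix the random bits that generate the partitions in every round. Let $\mathcal H$ be the set of partial labelings obtained by applying \emph{any} sequence of admissible rules until $|R|\le\varepsilon M/2$. This set does not depend on which labels are revealed.

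A round that labels $u$ out of $m$ clips is specified by $u$ and an index from Lemma~\ref{lem:count}. Since $u/K\ge1/8$, this takes $O(Lu/K)=O(DL^2u/m)$ bits. In every round but the last, $u/m\le\ln\frac m{m-u}$, and these terms sum to at most $\ln(2/\varepsilon)$. In the last round, $u/m\le1$. Hence
\[
\ln|\mathcal H|=O\big(DL^2\ln(1/\varepsilon)\big),
\]
where $D$ is the padded dimension.

A fixed member of $\mathcal H$ with more than $\varepsilon M/2$ errors agrees with all revealed labels with probability at most $e^{-\rho\varepsilon M/2}$. Note that $\ln(2/\delta)\le L$. By~\eqref{eq:budget} and a union bound, no such member agrees with them, except with probability $\delta/2$. The last line of the algorithm adds at most $\varepsilon M/2$ errors. \qed

\subsection{Proof of Theorem~\ref{thm:lin}}
Discard examples until $n$ is the least integer satisfying the hypothesis. Divide the clients into groups of sizes between $g$ and $2g$, and treat each group separately. A group has $M\le2gn$ examples and $p\le2sg$ local parameters.

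Scale the heads into the unit cube, and let $t_k$ be the block of $t$ that belongs to client $k$. Represent an example $x$ of this client by
\[
t\mapsto(t_k\otimes x,\ 1)/Z_0,
\]
where $Z_0$ is the least power of two above $2^b(sd+1)$. Assumption~\ref{a:input} holds with $D=sd+1$, $\Delta=1$ and coefficient length $O(b+\log d)$. Let $\theta$ list the entries of $B$, followed by a positive number smaller than every nonzero $|t_k^\top Bx|$ in the sample. This realizes all labels strictly.

In case (a), Lemma~\ref{lem:real} gives $\kappa=O(sg)$, so $\kappa p=O(s^2g^2)=O(sd)$. In case (b), take $t_k=2^{-b}w_k$ and let the last entry be $2^{-b-1}$. The normalized margin is then $2^{-O(b+\log d)}$, so $\kappa=O(1)$ and again $\kappa p=O(sd)$.

Apply Theorem~\ref{thm:main} with $\rho=1/2$, the least permitted $\Gamma$, and both accuracy and failure probability equal to $\varepsilon/4$. Here $\Gamma=(db/\varepsilon)^{O(1)}$, and~\eqref{eq:budget} holds for large $C'$. The expected fraction of wrong labels is at most $\varepsilon/2$.

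To predict at a fresh input of client $k$, substitute it for a uniformly random one of that client's examples. Reveal each other label independently with probability $1/2$, run Algorithm~\ref{alg}, and return the label given to the fresh input. This has the law of the preceding experiment, conditioned on that position being hidden. The conditioning at most doubles the probability of an error there. Averaging over positions and clients gives expected error at most $\varepsilon$. \qed

\subsection{Proof of Corollary~\ref{cor:each}}
Enlarge $\Gamma$ by a factor $O(N)$, so that each use of Theorem~\ref{thm:main} fails with probability at most $\delta/(4N)$. Initially all clients are active. Label the clips of the active clients to average error $\varepsilon/4$, choosing $\rho$ to give equality in~\eqref{eq:budget}. If this would make $\rho>1$, request all their labels instead.

By Markov's inequality, at least half of the active clients now have error at most $\varepsilon/2$. Each active client checks $O(L/\varepsilon)$ random clips and retires if the observed error is at most $3\varepsilon/4$. By Chernoff bounds, except with total probability $\delta/2$, every client with error at most $\varepsilon/2$ retires and none with error above $\varepsilon$ does. Repeating this $1+\lceil\log_2N\rceil$ times retires all clients within the stated budget. \qed

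\end{document}
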